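Claude

*Autonomous unpublished manuscript*

*LETTER*

# Timescale Separation Independent of Network Size in Recurrent Neural Networks

**Recurrent backpropagation uses only local signals, but the rate at which it may safely change the weights depends on the whole network. We remove this dependence for networks that are contracting in the ∞-norm. Each neuron divides its learning rate by one extra variable, which it receives along the same connections as its error signal. A fixed timescale separation, computed from bounds on individual neurons, then gives convergence without a warm-up period. The time needed to make the gradient small does not depend on the number of neurons. We also show that constant learning rates can be slower by a factor proportional to the network size, and that no persistently plastic rule driven only by its own gradient estimate works on all such networks.**

## 1 Introduction

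A recurrent network that settles to a fixed point can be trained while it runs. A second system carries sensitivities backward along the connections, and each weight follows the product of the signals at its two ends (Almeida, 1987; Atiya, 1988; Pineda, 1989). The sensitivities lag behind the weights, so the weights must move slowly. Riaza and Zufiria (2003) justified the scheme near a local minimum. For contracting networks, Flynn (2015) gave an explicit timescale separation under which the gradient tends to zero from any initial weights.

Flynn's conclusion points out a gap. Contraction in the ∞-norm can be checked one neuron at a time, and the learning equations are local, but the timescale is not. It involves a constant relating two norms, and this constant can grow with the number of neurons. Can the rate of learning also be set locally, and must a larger network learn more slowly?

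The difficulty is real. A neuron on which many others depend must learn slowly, and its own parameters do not tell it that it is such a neuron. Moreover, learning changes which neurons these are.

We answer the question by adding a third process, which we call the influence system. It estimates how strongly the error can depend on each neuron, and each neuron's learning rate is divided by this estimate. Suppose every neuron has stability margin $\beta$ and derivatives bounded by $L$, in the sense of section 3. Theorem 1 shows that any timescale ratio

$$\tau\le \frac{\beta^3}{144L^3}$$

gives convergence, and it bounds the time integral of the squared gradient independently of the network size. The exponent 3 is optimal. For sigmoid networks with all connections plastic, the constants are also independent of the degrees and of the number of training patterns, and the weights converge to a point satisfying the first-order optimality conditions (theorem 2). A similar bound holds when patterns arrive one at a time (theorem 3). Theorems 4 and 5 show that simpler schemes do not have these properties.

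Later work on timescales includes explicit sufficient conditions for feedback optimization (Hauswirth, Bolognani, Hug, & Dörfler, 2021; Carnevale, Bastianello, Schenato, Notarstefano, & Carli, 2026) and for single-loop bilevel optimization (Lee, Kwon, & Kwon, 2026; Zhou et al., 2026). These are stated in terms of Lipschitz constants of the whole system. By theorem 4, no sharper analysis of constant-rate recurrent backpropagation can remove the dependence on size. Bianchi and Dörfler (2024) avoid timescale separation under a dominance condition that forces a unique critical point. Flynn (2020), Yang, Ban, Huang, Ma, and Ji (2024), and Zhai, Yan, and Zhang (2025) adapt the rates online, but they use norms of entire gradient vectors, and their guarantees again involve global constants.

Several of our ingredients have precedents. At equilibrium, the influence is a centrality index in the sense of Katz (1953). Rescaling gradients by a second backpropagated quantity appears in the metrics of Ollivier (2015) and in Path-SGD (Neyshabur, Salakhutdinov, & Srebro, 2015). The closest analogue is the natural policy gradient (Kakade, 2001). It divides by state occupancy, has dimension-free guarantees (Agarwal, Kakade, Lee, & Mahajan, 2021), and can be run with a lagging critic (Fu, Yang, & Wang, 2020). Those analyses use the monotone structure of Markov decision processes, which is absent when weights and errors have both signs. Sign descent has a dimension-free rate for objectives that are smooth in the ∞-norm, given exact gradients and a step scaled by a global norm (Balles, Pedregosa, & Le Roux, 2020).

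Our Lyapunov function is a Lagrangian augmented by squared residuals, following Di Pillo and Grippo (1979) and Hamdi and Griewank (2011). We weight the residuals by the influence itself and estimate them by a relative entropy calculation of the kind in Michel, Mischler, and Perthame (2005). The main new step is to control the motion of these weighting factors. Their relative change is not small at every neuron, but it is small in a mean square sense, and this turns out to be enough.

## 2 Optimization System

We measure time in units of the neuron time constant. A network of $n$ units obeys

$$\dot x=-x+F(x,w). \tag{2.1}$$

The state lies in a product $X$ of closed intervals, possibly unbounded, which $F(\cdot,w)$ maps into itself. The parameters are divided into blocks $w_k$, each ranging over a Euclidean space or a unit sphere. Unit $i$ depends on a single block $k(i)$, and $I_k$ is the nonempty set of units that use block $k$. Units without parameters are given a dummy block. We write $\nabla_wF_i$ for the gradient of $F_i$ in its block, taken tangentially on a sphere, and $J_{ij}=\partial F_i/\partial x_j$.

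Let $x^*(w)$ be the fixed point and $g$ an error function. The objective is $E(w)=g(x^*(w))$. Each connection $j\to i$ is assigned a gain $a_{ij}(x,w)\ge|J_{ij}|$, with $a_{ij}=0$ where there is no connection. Each unit is assigned a constant $c_j>0$ that bounds $|\partial_jg|$. The system we study is

$$\dot x_i=-x_i+F_i(x,w), \tag{2.2a}$$

$$\dot y_j=-y_j+\sum_iJ_{ij}y_i-\partial_jg(x), \tag{2.2b}$$

$$\dot q_j=-q_j+\sum_ia_{ij}q_i+c_j, \tag{2.2c}$$

$$\dot w_k=\tau\,\frac{h_k}{Q_k},\qquad h_k=\sum_{i\in I_k}y_i\nabla_wF_i,\qquad Q_k=\sum_{i\in I_k}q_i. \tag{2.2d}$$

Equations 2.2a and 2.2b are the usual forward and adjoint systems. At their equilibrium, $h=-\nabla E(w)$ by the implicit function theorem. Ordinary recurrent backpropagation sets $\dot w=\tau h$. Equation 2.2c is the influence system. It runs at the same speed as the other two and is never assumed to be at equilibrium.

Multiplying $g$, $c$, $y$, and $q$ by a common factor does not change the motion of the weights. For the analysis we normalize $\sum_jc_j=1$. An implementation does not need this normalization, so no unit has to know $n$.

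## 3 Stability Criteria

We assume that $F$ and $g$ are twice continuously differentiable, and $a$ continuously differentiable, on a neighborhood of their domains. The Euclidean norm is $|\cdot|$. For $\xi\in\mathbb R^n$, define

$$[\xi]_i^2=\sum_ja_{ij}\xi_j^2,\qquad [\xi]_0^2=\sum_jc_j\xi_j^2 .$$

Thus $[\xi]_i$ is the size of a perturbation as seen by unit $i$. Fix $0<\beta<1$ and $L\ge1$, and put $\gamma=1-\beta$. The following conditions are required at every $(x,w)$.

**A1.** For every $i$, $|J_{ij}|\le a_{ij}$ and $\sum_ja_{ij}\le\gamma$.

**A2.** For every $i$, $|\nabla_wF_i|\le L$. Moreover, if $D$ denotes the derivative in any direction $(\xi,\omega)$ of $(x,w)$, then for all $\zeta\in\mathbb R^n$,

$$\Big|\sum_j\zeta_jDJ_{ij}\Big|,\ \Big|\sum_j\zeta_jDa_{ij}\Big|\ \le\ L\,[\zeta]_i\big([\xi]_i^2+|\omega_{k(i)}|^2\big)^{1/2}.$$

**A3.** $|\partial_jg|\le c_j$ and $|\zeta^T(D_x^2g)\xi|\le L[\zeta]_0[\xi]_0$.

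**A4.** $E\ge0$, and the second derivatives of $F$ in $w$ are bounded by some constant.

Conditions A1 and A2 concern one unit at a time. Condition A3 holds for $g=\sum_jc_j\ell_j(x_j)$ whenever $|\ell_j'|\le1$ and $|\ell_j''|\le L$. The constant in A4 does not enter any estimate. Section 7 verifies the conditions for two large classes of networks.

By A1, the matrix $J-I$ has matrix measure at most $-\beta$ in the ∞-norm. The matrices $J^T-I$ and $a^T-I$ have measure at most $-\beta$ in the 1-norm.

Call a state *admissible* if $x\in X$ and

$$q_j\ge c_j,\qquad |y_j|\le q_j,\qquad \sum_jq_j\le 1/\beta. \tag{3.1}$$

For example, $y=0$ and $q=c$ is admissible for any $x\in X$ and any $w$. All trajectories below start from admissible states. We denote the four velocities by

$$u=\dot x,\qquad v=\dot y,\qquad s=\dot q,\qquad z=\dot w .$$

We also use *interrupted* trajectories, in which $w$ is held fixed from some time onward while equations 2.2a to 2.2c continue. The velocities $u$, $v$, and $s$ are functions of the state, so they are continuous at the interruption. Propositions 1 to 3 apply to both kinds of trajectory. The first is proved in the appendix.

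**Proposition 1.** *Trajectories exist for all time and remain admissible. They satisfy $|z_k|\le\tau L$ and*

$$\|u(t)\|_\infty\le e^{-\beta t}\|u(0)\|_\infty+(1-e^{-\beta t})\,\tau L^2/\beta. \tag{3.2}$$

*If $w$ is held fixed, then $(x,y,q)$ converges to an admissible equilibrium $(x^*,y^*,q^*)$, and $h\to-\nabla E(w)$.*

Differentiating equations 2.2a to 2.2c gives

$$\dot u_i=-u_i+(Ju)_i+\nabla_wF_i\cdot z_{k(i)}, \tag{3.3a}$$

$$\dot v=(J^T-I)v+\dot J^Ty-(D_x^2g)u, \tag{3.3b}$$

$$\dot s=(a^T-I)s+\dot a^Tq. \tag{3.3c}$$

The initial transients of $v$ and $s$ may be concentrated on a few units, so we separate them off. From a time $t_0$ onward, write $v=\tilde v+v^\circ$ and $s=\tilde s+s^\circ$, where

$$\dot v^\circ=(J^T-I)v^\circ,\qquad \dot s^\circ=(a^T-I)s^\circ .$$

Then $\tilde v$ and $\tilde s$ also solve equations 3.3b and 3.3c. If $\chi_0$ bounds $\|v^\circ\|_1$ and $\|s^\circ\|_1$ at $t_0$, then $\chi(t)=\chi_0e^{-\beta(t-t_0)}$ bounds them afterward. We use two choices.

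- The *trivial splitting* has $v^\circ=s^\circ=0$ and $\chi_0=0$.
- The *full splitting* has $\tilde v(t_0)=\tilde s(t_0)=0$. By equation 3.1 we may take $\chi_0=(1+\gamma)/\beta+1=2/\beta$.

Define nonnegative quantities by

$$U^2=\sum_iq_iu_i^2,\quad R^2=\sum_i\frac{\tilde v_i^2}{q_i},\quad S^2=\sum_i\frac{\tilde s_i^2}{q_i},\quad Z^2=\sum_kQ_k|z_k|^2,\quad \Theta=\sum_i|s_i|u_i^2,$$

and let $\kappa=2L/\beta\ge2$. The next result turns contraction in the ∞-norm into quadratic estimates in which $n$ does not appear. The term $\Theta$ accounts for the motion of $q$.

**Proposition 2.** *For either splitting,*

$$\frac2\beta\,\frac{d}{dt}U^2\le-U^2+\frac4\beta\Theta+\kappa^2Z^2, \tag{3.4a}$$

$$\frac2\beta\,\frac{d}{dt}R^2\le-R^2+\kappa^2(U^2+\Theta+Z^2), \tag{3.4b}$$

$$\frac2\beta\,\frac{d}{dt}S^2\le-S^2+\kappa^2(U^2+\Theta+Z^2). \tag{3.4c}$$

**Proof.** Equation 2.2c says that for every $\xi$,

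$$\sum_iq_i[\xi]_i^2+[\xi]_0^2=\sum_j(q_j+s_j)\xi_j^2. \tag{3.5}$$

For $\xi=u$, the right side is at most $U^2+\Theta$. Also, A1 and the Cauchy–Schwarz inequality give $|(J\xi)_i|\le\sqrt\gamma\,[\xi]_i$.

It follows that $2u_i(Ju)_i\le\gamma u_i^2+[u]_i^2$. Equation 3.3a then gives

$$\frac{d}{dt}U^2\le\Theta-2U^2+\gamma U^2+(U^2+\Theta)+2LUZ=-\beta U^2+2\Theta+2LUZ .$$

Since $2LUZ\le\frac\beta2(U^2+\kappa^2Z^2)$, this proves inequality 3.4a.

Next let $r_j=\tilde v_j/q_j$. The derivative of $R^2$ is $2r\cdot\dot{\tilde v}-\sum_js_jr_j^2$. Substituting equation 3.3b, and equation 3.5 with $\xi=r$, we obtain

$$\frac{d}{dt}R^2=-R^2+\sum_i\Big(2\tilde v_i(Jr)_i+2y_i(\dot Jr)_i-q_i[r]_i^2\Big)-2r^T(D_x^2g)u-[r]_0^2 .$$

By A3, the last two terms sum to at most $L^2[u]_0^2$. Put $Y_i^2=[u]_i^2+|z_{k(i)}|^2$. By A2 and $|y_i|\le q_i$, the $i$th summand is at most

$$2[r]_i\big(\sqrt\gamma|\tilde v_i|+Lq_iY_i\big)-q_i[r]_i^2\le\frac{(\sqrt\gamma|\tilde v_i|+Lq_iY_i)^2}{q_i}\le\sqrt\gamma\,\frac{\tilde v_i^2}{q_i}+\frac{L^2q_iY_i^2}{1-\sqrt\gamma}.$$

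The last step is convexity of the square. Since $1-\sqrt\gamma\ge\beta/2$,

$$\frac{d}{dt}R^2\le-\frac\beta2R^2+\frac{2L^2}{\beta}\Big(\sum_iq_i[u]_i^2+[u]_0^2+Z^2\Big).$$

Equation 3.5 now gives inequality 3.4b. The same calculation with $(\tilde s,a,q)$ in place of $(\tilde v,J,y)$, and without the term in $g$, gives inequality 3.4c. ∎

## 4 Optimization Criteria

We measure the gradient by

$$\|\nabla E\|_1=\sum_k|\nabla_kE| .$$

This is the greatest rate of decrease available when every block moves at unit speed. It dominates the Euclidean norm, which is too weak for comparing networks of different sizes. If $E$ is an average over $n$ unconnected units, its gradient has Euclidean norm $O(n^{-1/2})$ before any learning has occurred. Proposition 1 shows that $\|\nabla E\|_1\le L/\beta$ always.

Flynn (2015) keeps the relative error of the gradient estimate small at every instant. We ask instead that a function lying above $E$ should decrease. Its main part is the Lagrangian

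$$\mathcal L=g(x)-y\cdot(F(x,w)-x).$$

By A1, $\|x-x^*(w)\|_\infty\le\|u\|_\infty/\beta$. Together with A3 and equation 3.1, this gives

$$|\mathcal L-E(w)|\le2\|u\|_\infty/\beta. \tag{4.1}$$

The gradients of $\mathcal L$ in $x$, $y$, and $w$ are $-v$, $-u$, and $-h$. Both before and after an interruption, $h\cdot z=Z^2/\tau$. Hence

$$\dot{\mathcal L}=-2\,u\cdot v-Z^2/\tau. \tag{4.2}$$

The whole effect of the lag is the product $u\cdot v$. The timescale must be chosen so that the second term outweighs it over time.

## 5 Timescale Selection

From now on, let

$$0<\tau\le\frac1{18\kappa^3}=\frac{\beta^3}{144L^3},\qquad \delta=\frac{\beta}{18\kappa}=\frac{\beta^2}{36L}. \tag{5.1}$$

Then $\tau L^2/\beta\le\delta/4$. By inequality 3.2, every trajectory enters the region $\|u\|_\infty\le\delta$ and stays there. Let $t_0$ be a time at which it is in this region, and define

$$N=4U^2+\frac{R^2+S^2}{\kappa^2}+\frac{2\delta\chi}{\kappa},\qquad V=\mathcal L+\frac{4\kappa}{\beta}N .$$

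**Proposition 3.** *For either splitting and all $t\ge t_0$,*

$$\dot N\le-\frac{3\beta}{16}N+\frac{9\beta\kappa^2}{4}Z^2,\qquad \dot V\le-\frac\kappa2N-\frac{Z^2}{2\tau}. \tag{5.2}$$

**Proof.** We bound one factor of $u_i$ in $\Theta$ by $\delta$ and apply the Cauchy–Schwarz inequality to the rest. This gives $\Theta\le\delta SU+\delta^2\chi$, so

$$\frac{18}{\beta}\Theta\le\frac{U^2}{2}+\frac{S^2}{2\kappa^2}+\frac{\delta\chi}{\kappa}. \tag{5.3}$$

Add inequalities 3.4 with the coefficients appearing in $N$. The coefficient of $\Theta$ is $16/\beta+2\le18/\beta$, and that of $Z^2$ is $4\kappa^2+2\le\frac92\kappa^2$. Using inequality 5.3 and $\dot\chi=-\beta\chi$, we find

$$\frac2\beta\dot N\le-\frac32U^2-\frac{R^2}{\kappa^2}-\frac{S^2}{2\kappa^2}-\frac{3\delta\chi}{\kappa}+\frac92\kappa^2Z^2. \tag{5.4}$$

The negative terms sum to at most $-\frac38N$, which proves the first claim.

By equation 4.2,

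$$\dot{\mathcal L}\le2UR+2\delta\chi-\frac{Z^2}{\tau}\le\kappa U^2+\frac{R^2}{\kappa}+2\delta\chi-\frac{Z^2}{\tau}.$$

Adding $2\kappa$ times inequality 5.4 gives

$$\dot V\le-2\kappa U^2-\frac{R^2+S^2}{\kappa}-4\delta\chi-\Big(\frac1\tau-9\kappa^3\Big)Z^2 .$$

The second claim follows because $9\kappa^3\le1/(2\tau)$. ∎

We must still relate $V$ and $h$ to the true objective. We do this by interrupting the trajectory and following it to equilibrium.

**Proposition 4.** *For either splitting and all $t\ge t_0$,*

$$V\ge E(w),\qquad \|h+\nabla E(w)\|_1\le\frac{\kappa\chi}{2}+8\kappa^2\sqrt{N/\beta}. \tag{5.5}$$

**Proof.** Interrupt the trajectory at time $t$. Afterward $V$ is nonincreasing, $V\ge\mathcal L$, and $\mathcal L\to E(w)$. This proves the first claim.

For the second, apply A2 with $\xi=0$ and $\zeta=u$. By equality of mixed partial derivatives, the time derivative of $\nabla_wF_i$ has norm at most $L[u]_i$ while $w$ is fixed. Using equations 3.1 and 3.5,

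$$\|\dot h\|_1\le L\|v\|_1+L\sum_iq_i[u]_i\le L\chi+\frac{L}{\sqrt\beta}\Big(R+\sqrt{U^2+\Theta}\Big).$$

Here $R\le\kappa\sqrt N$, and $U^2+\Theta\le N$ by inequality 5.3. Therefore

$$\|\dot h\|_1\le L\chi+\tfrac32\kappa L\sqrt{N/\beta}.$$

After the interruption $Z=0$, so $\sqrt N$ decays at rate at least $3\beta/32$, while $\chi$ decays at rate $\beta$. Integrating to infinity, with $h\to-\nabla E(w)$ and $L/\beta=\kappa/2$, gives the result. ∎

## 6 Application to the Optimization System

**Theorem 1.** *Assume A1 to A4, and let $0<\tau\le\beta^3/(144L^3)$. Start system 2.2 from any admissible state, and let $M=\|F(x(0),w(0))-x(0)\|_\infty$. Then $E(w(t))$ converges, $\nabla E(w(t))\to0$, and*

$$\tau\int_0^\infty\|\nabla E(w(t))\|_1^2\,dt\le\frac{22\,\big(E(w(0))+M+1\big)}{\beta^2}. \tag{6.1}$$

**Proof.** Take $t_0=M/(\beta\delta)$. Since $Me^{-M/\delta}\le\delta/2$, inequality 3.2 gives $\|u(t_0)\|_\infty\le\delta$. On $[0,t_0]$ we use only $\|\nabla E\|_1\le L/\beta$, $|z_k|\le\tau L$, and $\tau L^2/\beta\le\delta/4$. These give

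$$\tau\int_0^{t_0}\|\nabla E\|_1^2\,dt\le\frac{M}{4\beta^2},\qquad E(w(t_0))\le E(w(0))+\frac{M}{4\beta}. \tag{6.2}$$

Use the full splitting at $t_0$. At that time $R=S=0$, $U^2\le\delta^2/\beta$, and $\chi=2/\beta$. By inequality 4.1 and equation 5.1,

$$V(t_0)\le E(w(t_0))+\frac{2\delta}{\beta}+\frac{16\kappa\delta^2}{\beta^2}+\frac{16\delta}{\beta^2}\le E(w(t_0))+\frac35. \tag{6.3}$$

Since $V\ge E\ge0$, proposition 3 gives

$$\int_{t_0}^\infty\Big(\frac\kappa2N+\frac{Z^2}{2\tau}\Big)dt\le V(t_0). \tag{6.4}$$

Next, $\|h\|_1=\sum_kQ_k|z_k|/\tau\le Z/(\tau\sqrt\beta)$. Combining this with proposition 4 and $\tau\kappa^3\le1/18$, we get

$$\tau\|\nabla E\|_1^2\le\frac{3Z^2}{\beta\tau}+\frac{192\,\tau\kappa^4}{\beta}N+\frac34\tau\kappa^2\chi^2\le\frac{22}{\beta}\Big(\frac\kappa2N+\frac{Z^2}{2\tau}\Big)+\frac34\tau\kappa^2\chi^2 .$$

The integral of the last term over $[t_0,\infty)$ is at most $1/(24\beta^2)$. Inequalities 6.2 to 6.4 now give inequality 6.1.

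The first and second derivatives of $F$ and $g$ are bounded, and so is $(I-J)^{-1}$. Hence $E$ has bounded Hessian. Since $z$ is bounded, $\|\nabla E(w(t))\|_1$ is Lipschitz in $t$. It is square integrable, so it tends to zero.

Finally, $V$ is nonincreasing and nonnegative, so it converges. As $Z^2$ is integrable, the first inequality in 5.2 shows that $N\to0$. Then $u\to0$ because $q\ge c$, and inequality 4.1 gives $V-E\to0$. ∎

In particular, the total time during which $\|\nabla E\|_1\ge\epsilon$ is at most the right side of inequality 6.1 divided by $\tau\epsilon^2$. Admissibility does not refer to the inputs, targets, or connections. If these are changed during learning, with the same $X$, $c$, $\beta$, and $L$, the theorem applies again from the current state with nothing reset.

The dependence of $\tau$ on $\beta$ cannot be improved. The following is proved in the appendix.

**Proposition 5.** *For each $\beta\le1/2$ there is a two-unit network satisfying A1 to A4 with $L=2$ whose unique minimum is unstable under system 2.2 for all $\tau>64\beta^3$.*

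## 7 Neural Networks

**Example 1.** Consider any smooth network $\dot x=f(x,w)$ that is uniformly contracting in the ∞-norm, with $|\partial f_i/\partial x_i|\le\Lambda$. After rescaling time, it has the form of equation 2.1 with $F=x+f/\Lambda$, and $\sum_j|J_{ij}|\le1-2\beta$ for some $\beta>0$. Suppose each $F_i$ depends on at most $d$ state variables, and that $\nabla_wF_i$ and the Hessian of $F_i$ have Euclidean norm at most $L_0\ge1$. For those state variables, set

$$a_{ij}=\sqrt{J_{ij}^2+(\beta/d)^2}.$$

Then A1 holds and $|Da_{ij}|\le|DJ_{ij}|$. The sum of $\xi_j^2$ over the inputs of unit $i$ is at most $(d/\beta)[\xi]_i^2$, so A2 holds with $L=L_0d/\beta$. For an error satisfying A3 and $E\ge0$, theorem 1 therefore provides a timescale depending only on $\beta$, $L_0$, and the in-degree. This settles Flynn's question for the ∞-norm criterion.

**Example 2.** For sigmoid networks, the dependence on degree can be removed as well. Take $n$ neurons with any connection graph. Each synapse $e$ onto neuron $i$ carries a signal $p_e$. This is $x_j$ for an excitatory synapse from $j$, $-x_j$ for an inhibitory one, or an external input in $[-1,1]$. The block $w_i=(w_e)$ is a unit vector, and the strength of synapse $e$ is $\gamma w_e^2$, where $0<\gamma<1$. If each connection has a synapse of each sign, the effective weights range over all matrices on the graph with $\|W\|_\infty\le\gamma$. This is the ∞-norm criterion in Table 1 of Flynn (2015). It is also the standard well-posedness constraint for implicit networks (El Ghaoui, Gu, Travacca, Askari, & Tsai, 2021).

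To learn $P$ patterns, we use one unit $(i,\mu)$ for each neuron and pattern, with shared weights:

$$F_i^\mu=\sigma(\gamma\bar p_i^\mu+\rho_i^\mu),\qquad \bar p_i^\mu=\sum_{e\text{ onto }i}w_e^2p_e^\mu,\qquad g=\sum_{i,\mu}\frac{c_i}{P}\,\ell_i^\mu(x_i^\mu). \tag{7.1}$$

Here $|\sigma|,|\sigma'|,|\sigma''|\le1$, $X=[-1,1]^{nP}$, and the $c_i$ are positive with sum one. Each loss $\ell$ satisfies $0\le\ell\le1$ and $|\ell'|,|\ell''|\le1$ on $[-1,1]$. Examples are $\ell(x)=(x-\text{target})^2/4$ with target in $[-1,1]$, and $\ell=0$ for a hidden neuron.

Within each pattern, take $a_{ij}=\gamma\sum_{e:j\to i}w_e^2$. These gains do not depend on the pattern, so one influence variable per neuron suffices. Equations 2.2c and 2.2d become

$$\dot Q_j=-Q_j+c_j+\gamma\sum_i\sum_{e:j\to i}w_e^2Q_i, \tag{7.2a}$$

$$\dot w_e=\frac{2\gamma\tau}{Q_i}\,w_e\sum_\mu y_i^\mu\,\sigma'(\gamma\bar p_i^\mu+\rho_i^\mu)\,(p_e^\mu-\bar p_i^\mu). \tag{7.2b}$$

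**Theorem 2.** *In example 2, let $0<\tau\le(1-\gamma)^3/18000$. For every $n$, every graph, every $P$, and every admissible initial state,*

$$\tau\int_0^\infty\|\nabla E(w(t))\|_1^2\,dt\le\frac{88}{(1-\gamma)^2}.$$

*If $\sigma$ and the losses are real analytic, the following also hold.*

1. *The entire state converges to an equilibrium.*
2. *The equilibrium at any strict local minimum of $E$ attracts all nearby admissible states.*
3. *If no $w_e(0)$ is zero, then at the limit no feasible change of the strengths $\gamma w_e^2$ decreases $E$ to first order.*

The third statement excludes limits at which the gradient vanishes only because the parameterization has become degenerate.

A single copy of the network can also learn from a stream of examples. Take $P=1$. At intervals of length $T$, draw a new pattern (inputs, $\rho$, and losses) independently from a fixed distribution on a finite set, and do not reset any variable. Let $\bar E$ be the expected objective.

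**Theorem 3.** *There is a constant $C$ depending only on $\gamma$ such that, from any admissible state and for all $\tau,T>0$ and $K\ge1$,*

$$\frac1K\sum_{r=0}^{K-1}\mathbb E\,\|\nabla\bar E(w(rT))\|_1^2\le C\Big(\frac1{K\tau T}+\frac1T+\tau T\Big).$$

With $T=\epsilon^{-2}$ and $\tau=\epsilon^4$, the right side is $O(\epsilon^2)$ after $\epsilon^{-4}$ presentations, however many neurons and synapses there are. Both theorems are proved in the appendix.

## 8 Limits of Simpler Schemes

We first consider constant rates, $\dot w_i=\eta_ih_i$, with the forward and adjoint systems unchanged. The rates may differ between neurons and may be chosen with full knowledge of the graph.

Use example 2 with $\sigma=\tanh$, $\gamma=1/2$, $P=2$, $n=2m\ge4$, and $c_i=1/n$. There are $m$ sources, each with two synapses carrying the constant inputs $1$ and $-1$. There are $m$ readouts, each with an excitatory synapse from every source.

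**Theorem 4.** *There is an absolute constant $C_0$ with the following property. For every choice of rates $\eta_i>0$ on this network, there is a task for which $E$ attains the value zero, at finitely many points, and one of the following holds.*

1. *The initial states $(x,y,w)$ from which $E(w(t))\to0$ form a set of measure zero.*
2. *From some initial state with $y=0$, $\|\nabla E(w(t))\|_1\ge1/100$ for all $t\le n/(8C_0)$.*

*If all neurons use a common rate, one task serves for every value of that rate.*

By theorem 2, system 2.2 has neither defect on these tasks. The zeros of $E$ are attracting, and the gradient falls below $1/100$ in a time independent of $n$.

One might instead replace the constant rate by a more elaborate rule at each synapse. Consider a scalar parameter and any causal rule that produces $\dot w$ from the history of its own signal $h$. Call the rule *persistently plastic* if there are $T,\nu_0,\nu_1>0$ such that, whenever $|h|\le1$ on $[0,t]$:

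- $|\dot w(t)|\le\nu_1$;
- if $t\ge T$ and $\pm h\ge1/2$ on $[t-T,t]$, then $\pm\dot w(t)\ge\nu_0$.

This includes the plain gradient rule, momentum, clipping, sign descent, and RMSProp or Adam with constant step and a positive constant in the denominator. Since the rule does not know $n$, we take the error to be an unnormalized sum over units.

**Theorem 5.** *For every persistently plastic rule there is a network, with in-degrees at most 1 and out-degrees at most 2, on which $E(w(t))$ fails to converge for some $w(0)$, even when $x$ and $y$ start at equilibrium. With the error divided by $n$, the network satisfies A1 to A4 with $\beta=1/4$, $L=1$, and $c_j=1/n$.*

Thus a rule that works at every size must either use information beyond its own gradient estimate or give up persistent plasticity, as decreasing schedules and AdaGrad do. The proofs are in the appendix.

## 9 Conclusion

For networks contracting in the ∞-norm, the rate of learning can be regulated as locally as the gradient is computed. One more variable per neuron gives an autonomous system whose timescale separation and learning time do not depend on the size of the network.

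The guarantees concern stationary points and not global minima, and it is $V$ rather than $E$ that decreases monotonically. We have kept the assumption of a uniform stability margin. We have not treated contraction in the 1-norm, discrete time, or stochastic neurons.

## Appendix

**Proof of Proposition 1.** The vector $F-x$ never points out of $X$, so $x$ stays in $X$. Along a trajectory, $q$ solves a linear system with nonnegative off-diagonal coefficients and nonnegative forcing, so $q\ge0$. Then $\dot q_j\ge-q_j+c_j$, which gives $q\ge c$. The vectors $q^\pm=q\pm y$ satisfy

$$\dot q^\pm=-q^\pm+\tfrac12(a+J)^Tq^\pm+\tfrac12(a-J)^Tq^\mp+(c\mp\nabla g).$$

This is a system of the same kind, so $q^\pm\ge0$. Summing equation 2.2c gives $\frac{d}{dt}\sum_j q_j\le-\beta\sum_j q_j+1$. Hence equation 3.1 is preserved.

It follows that $|h_k|\le LQ_k$ and $|z_k|\le\tau L$. Equation 3.3a gives $D_t^+\|u\|_\infty\le-\beta\|u\|_\infty+\tau L^2$, and inequality 3.2 follows. These bounds exclude escape in finite time. If $w$ is fixed, then $x\to x^*$. The vectors $y$ and $q$ then solve contracting linear systems with convergent coefficients, so they converge. The admissible set is closed, so it contains the limit. ∎

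**Proof of Proposition 5.** Let two units share a scalar $w$, with

$$F_1=(1-2\beta)x_1+w+\psi(x_1),\qquad F_2=(1-2\beta)x_2-w,\qquad g=\tfrac12(x_1+x_2),$$

where $\psi(x)=\beta^2\log\cosh(x/\beta)$. Take $a_{11}=a_{22}=1-\beta$ and $c_1=c_2=1/2$. Since $|\psi'|\le\beta$ and $|\psi''|\le1$, conditions A1 to A3 hold with $L=2$. Also $E=\psi(x_1^*)/(4\beta)\ge0$, with equality only at $w=0$.

At that equilibrium $y_1=y_2=-1/(4\beta)$ and $Q=1/\beta$. The linearization in $(x_1,y_1,w)$ has characteristic polynomial $\lambda(\lambda+2\beta)^2+\tau/4$. By the Routh–Hurwitz criterion, it has a root with positive real part when $\tau>64\beta^3$. ∎

**Proof of Theorem 2.** Condition A1 holds with $\beta=1-\gamma$, and A3 and A4 are immediate. The components of $\nabla_wF_i$ are $2\gamma\sigma'w_e(p_e-\bar p_i)$, so its norm is at most 2.

For the rest of A2, fix a pattern and let $j(e)$ be the origin of a synapse coming from a neuron. Then

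$$\sum_j\zeta_jJ_{ij}=\sigma'\cdot\gamma\sum_e\pm w_e^2\zeta_{j(e)}.$$

The second factor has absolute value at most $[\zeta]_i$. In the direction $(\xi,\omega)$, its derivative is at most $2[\zeta]_i|\omega_i|$, and the derivative of $\sigma'$ is at most $[\xi]_i+2|\omega_i|$. So the derivative of the product is at most $[\zeta]_i([\xi]_i+4|\omega_i|)$. For $a$, the corresponding bound is $2[\zeta]_i|\omega_i|$. Thus A2 holds with $L=5$. As $E\le1$ and $M\le2$, theorem 1 gives the integral bound.

For statement 1, use the trivial splitting. Then $V$ is an analytic function of the state near the compact admissible set. Let $\Phi=(u,v,s,z)$ be the vector field. Where $\|u\|_\infty\le\delta$, we have

$$\dot V\le-|\Phi|^2/C,\qquad |\nabla V|\le C|\Phi|,$$

with constants that may now depend on the network. The first bound is proposition 3. The second holds because the gradient of $\mathcal L$ is $-(v,u,0,h)$ and $N$ is a quadratic form in $(u,v,s)$ with smooth coefficients.

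We now use the standard argument of Łojasiewicz (see Absil, Mahony, & Andrews, 2005). His inequality says that near any point where an analytic function $V$ takes the value $\bar V$, one has $|V-\bar V|^{1-\alpha}\le C|\nabla V|$ for some $\alpha\in(0,1)$. While a trajectory is in this neighborhood with $V>\bar V$,

$$-\frac{d}{dt}(V-\bar V)^\alpha\ge|\Phi|/C .$$

Its length there is thus at most $C(V-\bar V)^\alpha$, evaluated at the starting time. Apply this at a limit point of the trajectory, so that $V$ decreases to $\bar V$. If $V$ reaches $\bar V$ in finite time, then $\Phi=0$ from that time on. Otherwise, once the trajectory comes close enough, it cannot leave the neighborhood and has finite length. In both cases it converges to an equilibrium.

For statement 2, apply the same length bound at the equilibrium of a strict local minimum $\bar w$. Nearby admissible states have $V\ge E(w)\ge E(\bar w)=\bar V$ by proposition 4. Trajectories that start close enough therefore stay close and converge to an equilibrium. There $\nabla V=0$, so the Łojasiewicz inequality gives $E(w)=V=\bar V$. Hence $w=\bar w$.

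For statement 3, regard $E$ as a function of $\pi_e=w_e^2$. At the limit, let $G_e=\partial E/\partial\pi_e$ and $\bar G_i=\sum_{e\text{ onto }i}\pi_eG_e$. By equation 7.2b, $w_e$ never vanishes, and

$$\frac{d}{dt}\log\pi_e\to-\frac{4\tau}{Q_i}(G_e-\bar G_i).$$

Since $\pi_e\le1$, we must have $G_e\ge\bar G_i$ for every $e$. Thus $\sum_eG_e(\pi_e'-\pi_e)\ge0$ for every feasible $\pi'$. ∎

**Proof of Theorem 3.** Constants $C$ depend only on $\gamma$. Changing the pattern preserves admissibility. Consider one presentation, with time $t\in[0,T]$ and initial weights $w^0$. Let stars denote equilibrium values for $w^0$ and the current pattern. Since $|h_i|\le2q_i$, we have $|w_i-w_i^0|\le2\tau T$.

Note that $\sum_e|w_e^2-(w_e^0)^2|\le2|w_i-w_i^0|$. It follows that $F_i$, $\nabla_wF_i$, and the $i$th rows of $J$ and $a$ (in the 1-norm) are Lipschitz with absolute constants, with respect to the ∞-norm on $x$ and the Euclidean norm on $w_i$. Also, $\nabla g$ is 1-Lipschitz from the ∞-norm to the 1-norm. Since $\|y^*\|_1,\|q^*\|_1\le1/\beta$,

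$$D_t^+\|x-x^*\|_\infty\le-\beta\|x-x^*\|_\infty+C\tau T,$$

$$D_t^+\|y-y^*\|_1\le-\beta\|y-y^*\|_1+C(\|x-x^*\|_\infty+\tau T),$$

and the second inequality also holds for $q$. The initial differences are at most $C$. With $\lambda(t)=e^{-\beta t/2}+\tau T$, we obtain

$$\|h-h^*\|_1+\|q-q^*\|_1\le C\lambda(t).$$

The same estimates, with the weights frozen at $w(t)$ and time sent to infinity, give $\|\nabla\bar E(w(t))-G\|_1\le C\tau T$, where $G=\nabla\bar E(w^0)$.

The vector $q^*$ does not depend on the pattern. Averaging $|h_i^*|\le2q_i^*$ over patterns therefore gives $|G_i|\le2q_i^*$. Moreover,

$$q_i^*\Big|\frac{h_i}{q_i}-\frac{h_i^*}{q_i^*}\Big|\le|h_i-h_i^*|+2|q_i-q_i^*|.$$

Combining these bounds,

$$\frac{d}{dt}\bar E(w)\le\tau\sum_i\frac{G_i\cdot h_i^*}{q_i^*}+C\tau\lambda(t).$$

Conditional on earlier patterns, $h^*$ has mean $-G$. Also $\sum_i|G_i|^2/q_i^*\ge\beta\|G\|_1^2$. So the expected change of $\bar E$ over the presentation is at most

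$$-\beta\tau T\,\mathbb E\|G\|_1^2+C\tau(1+\tau T^2).$$

Sum over $K$ presentations and use $0\le\bar E\le1$. ∎

**Proof of Theorem 4.** Write the weights of source $j$ as $(\cos\varphi_j,\sin\varphi_j)$, so that $F_j^\mu=\tanh(\frac12\cos2\varphi_j+\rho_j^\mu)$. Number the sources so that source 1 has the largest rate among them.

Set $(\rho_1^1,\rho_1^2)=(1,-1)$ and all other $\rho$ to zero. Source 1 has zero loss. Every other neuron has loss $(x-\text{target})^2/4$. The other sources have target 0. Every readout has targets $\pm\tanh(\frac12\tanh1)$ on the two patterns.

If $E=0$, the other sources must be silent, so $\cos2\varphi_j=0$ for $j\ge2$. The readout targets then require $x_1^1=-x_1^2$, which forces $\cos2\varphi_1=0$. They also require every readout to put all its strength on source 1. These conditions are sufficient as well, and they define finitely many points.

Suppose first that $\eta_1$ is large. At any of these points, keep the readout weights and the other sources at their equilibrium values. This defines an invariant subsystem. Put $A=\sigma'(1)$ and $B=\frac12\sigma'(\frac12\tanh1)$. The equilibrium has $y=0$. Up to the orientation of $\varphi_1$, perturbations proportional to $e^{\lambda t}$, and equal across patterns and readouts $r$, satisfy

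$$(1+\lambda)x_1=A\varphi_1,\qquad(1+\lambda)x_r=Bx_1,\qquad(1+\lambda)y_r=-\frac{x_r}{4n},$$

$$(1+\lambda)y_1=mBy_r,\qquad\lambda\varphi_1=2\eta_1Ay_1 .$$

Hence $\lambda(1+\lambda)^4=-\eta_1A^2B^2/4$. As $\eta_1\to\infty$, the roots divided by $\eta_1^{1/5}$ tend to the fifth roots of a negative number. So there is an absolute constant $C_0$ such that some root has positive real part whenever $\eta_1>C_0$.

If $E(w(t))\to0$, then by compactness $w(t)$ converges to one of the finitely many zeros, and $(x,y)$ converges to the corresponding equilibrium. By the center-stable manifold theorem (Shub, 1987, theorem III.7), the states converging to an equilibrium that has an eigenvalue of positive real part form a null set. This proves alternative 1 when $\eta_1>C_0$.

Now suppose $\eta_1\le C_0$. Start with $y=0$, with every readout attached entirely to source 1, and with $\varphi_j=\pi/8$ for $j\ge2$. The readout weights stay fixed. For $j\ge2$ we then have $|y_j^\mu|\le1/(2n)$, so $|\dot\varphi_j|\le C_0/n$. Until time $n/(8C_0)$, the angle $2\varphi_j$ remains in $[\pi/6,\pi/3]$. There $0.24\le x_j^*\le0.44$, and

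$$\Big|\frac{\partial E}{\partial\varphi_j}\Big|=\frac{x_j^*\,(1-(x_j^*)^2)\sin2\varphi_j}{2n}\ge\frac{0.048}{n}.$$

Summing over these $m-1\ge n/4$ sources proves alternative 2. ∎

**Proof of Theorem 5.** Let $\gamma=3/4$ and $\Psi=\log\cosh$. Begin with a chain of $d$ units, with $F_1=w$ and $F_i=\gamma x_{i-1}$ for $2\le i\le d$. The chain feeds a root unit $o$ with

$$F_o=(3/2)^{-k}\,\Psi(x_d/\gamma^{d-1}).$$

The root feeds a binary tree of depth $k$, in which $F_i$ is $\gamma$ times the state of the parent of $i$. Let $g$ be the sum of the $2^k$ leaf states. Then $E(w)=\Psi(w)$. Set $a_{ij}=\gamma$ on every edge. Given $d$, choose $k$ so large that the first two derivatives of $F_o$ are at most $\gamma$ in absolute value. The stated conditions then hold.

Start $x$ and $y$ at equilibrium, and extend $w$ to negative times by its initial value. The adjoint variables in the tree stay constant, with $y_o=-(3/2)^k$. Solving along the chain gives

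$$h=-\Gamma*\tanh(\Gamma*w),$$

where $\Gamma$ is the density of a sum of $d$ independent unit exponentials. This density has mean $d$ and variance $d$. In particular $|h|\le1$, so $w$ is $\nu_1$-Lipschitz, and $|(\Gamma*w)(t)-w(t-d)|\le\nu_1\sqrt d$.

By Chebyshev's inequality, $\Gamma$ has mass at least $8/9$ within $3\sqrt d$ of $d$. Therefore $w(t-2d)\ge4\nu_1\sqrt d+1$ implies $-h(t)\ge\frac89\tanh1-\frac19>\frac12$. Put $H=4\nu_1\sqrt d+\nu_1T+1$. By symmetry and persistent plasticity, for $t\ge T$,

$$\pm w(t-2d)\ge H\quad\Longrightarrow\quad\pm\dot w(t)\le-\nu_0. \tag{A.1}$$

Since $H=O(\sqrt d)$, we can fix $d$ so that $(2d\nu_0-2H)/\nu_1\ge2H/\nu_0$.

Suppose that $t_1\ge T$, $w(t_1)=H$, and $w\ge H$ on $[t_1-2d,t_1]$. By implication A.1, $\dot w\le-\nu_0$ on $[t_1,t_1+2d]$. So $w$ reaches $-H$ by time $t_1+2H/\nu_0$, and $w(t_1+2d)\le H-2d\nu_0$. It must later return to $-H$, since otherwise implication A.1 would give $\dot w\ge\nu_0$ from some time on. The first return time $t_2$ satisfies

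$$t_2\ge t_1+2d+(2d\nu_0-2H)/\nu_1\ge t_1+2d+2H/\nu_0 .$$

Hence $w\le-H$ on $[t_2-2d,t_2]$. This is the starting situation with the sign reversed, so the argument repeats forever.

Finally, take $w(0)>H+\nu_1T$. By implication A.1, $w$ reaches $H$ in finite time, and the first such time serves as $t_1$. Thus $E(w(t))$ takes each of the values $0$ and $\Psi(H)$ at arbitrarily large times. ∎
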